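# A Short Proof that Support Information Makes Robust Risk Measures Coherent and Preserves Their Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Natarajan, Pachamanova and Sim showed that, for affine payoffs, intersecting a convex uncertainty set with the compact convex hull of the support yields a coherent risk measure. They also showed that the intersection preserves upper bounds on all monotone, translation invariant risk measures, including Value-at-Risk. Their proof of the second assertion rests on conic strong duality under a Slater condition. We give a short, self-contained proof that minimizes a single quadratic function and uses no duality, minimax or separation theorem. For closed convex uncertainty sets, it needs no interior point assumption, and the nonemptiness of the intersection becomes a conclusion. The argument extends to finite convex payoffs, and to unbounded supports when the uncertainty set is compact.

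## 1 Introduction

Since Markowitz [9], portfolio risk has commonly been measured by trading the mean of the return against its standard deviation. The resulting measure is easy to optimize, but it can rank a portfolio below another that pays less in every outcome. It is therefore not *coherent* in the sense of Artzner et al. [1]. In robust optimization, this measure is the worst case over an ellipsoid. A suitable radius makes it an upper bound on Value-at-Risk (VaR), as in El Ghaoui et al. [6]. The defect arises because the ellipsoid may contain scenarios that lie outside the convex hull of the possible outcomes.

Natarajan, Pachamanova and Sim [11] proposed discarding those scenarios. Their main result has two parts: the smaller set defines a coherent risk measure (their Theorem 4), and it retains the risk bounds of the original set (their Theorem 6). The first part is a direct verification. The second is the substantial one, since shrinking the set lowers the worst case and might destroy the bound. Their proof lifts the convex hull of the support to a cone, passes to the dual cone, assumes a Slater condition, and obtains an optimal multiplier from conic strong duality. This paper replaces all of those steps by an elementary minimization. Our contributions are as follows:

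(a) We prove both parts from first principles. For the second part, with affine payoffs, a closed convex uncertainty set and a compact convex set containing the support, we use only compactness and the sign of a derivative at a minimum.

(b) In that setting we need no conic representation, interior point or Slater condition. We prove that the two sets intersect.

(c) We show that the same argument covers payoffs that are convex and finite on $\mathbb R^n$, and that only one of the two closed convex sets has to be bounded.

The idea of comparing a payoff with an affine function that lies below it on the support is taken from [11]. What changes is how that function is found. It can also be obtained from the formula for the support function of an intersection (Rockafellar [12], Corollary 16.4.1), but this leaves the work to conjugate duality. Filipović and Kupper [7] use convex duality to find the greatest closed convex, monotone, cash-invariant minorant of a functional. Our Corollary 1 is a statement of that type, with nonconvex competitors such as VaR allowed. For VaR and compact convex sets, Bertsimas et al. [2, Theorem 1] already pass from affine to convex payoffs.

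Our tools are classical. McShane [10] used a quadratic penalty to prove the multiplier rule; see also Brinkhuis and Protasov [4] and Haeser and Santos [8]. Penalizing the distance between two copies of a variable is standard in variational analysis (Borwein and Zhu [3]). The optimality conditions below are a perturbation of those for a closest pair of points in two convex sets (Cheney and Goldstein [5]). Our observation is that the risk bound can be applied directly to the penalized problem, so that no multiplier for the exact problem is ever needed.

Section 2 fixes the definitions. Section 3 contains the proofs, their consequences and an example. Section 4 concludes.

## 2 Risk Measures and Robust Counterparts

Let $\tilde z$ be a random vector with values in a nonempty set $\Omega\subseteq\mathbb R^n$, which we call its support. Let $\mathcal{CH}(\Omega)$ be the convex hull of $\Omega$, and let $\mathcal L$ be the space of affine functions on $\mathbb R^n$. A function $v$ represents the payoff $v(\tilde z)$, and we write $\rho(v)$ for its risk. Unless stated otherwise, a risk measure is a map $\rho:\mathcal L\to\mathbb R$. It is *coherent* if it has the following properties [1]:

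(i) Translation invariance: $\rho(v+a)=\rho(v)-a$ for $a\in\mathbb R$.

(ii) Subadditivity: $\rho(v+w)\le\rho(v)+\rho(w)$.

(iii) Positive homogeneity: $\rho(\lambda v)=\lambda\rho(v)$ for $\lambda\ge0$.

(iv) Monotonicity: $\rho(v)\le\rho(w)$ whenever $v\ge w$ on $\Omega$.

For $0<\epsilon<1$, the risk measure

$$VaR_{1-\epsilon}(v)=\min\{t:\ \mathrm P(v(\tilde z)+t\ge0)\ge1-\epsilon\}$$

satisfies (i) and (iv), although in general it fails (ii).

Following [11], the *robust counterpart risk measure* of a nonempty set $\mathcal U\subseteq\mathbb R^n$ is

$$\eta_{\mathcal U}(v)=-\inf_{z\in\mathcal U}v(z).$$

For unbounded $\mathcal U$ it may take the value $+\infty$, and we then use the convention $0\cdot\infty=0$.

## 3 Coherent Risk Measures from Support Information

We first dispose of coherence, and then prove the theorem on risk bounds. The remaining subsections are not needed for either proof.

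### 3.1 Obtaining Coherence

**Theorem 1** *If a nonempty set $\mathcal W$ lies in the closure of $\mathcal{CH}(\Omega)$, then $\eta_{\mathcal W}$ satisfies (i)–(iv) on $\mathcal L$. If $\mathcal W\subseteq\Omega$, it satisfies them on all real functions on $\Omega$, with the value $+\infty$ allowed.*

**Proof:** For each $z\in\mathcal W$, the functional $v\mapsto-v(z)$ satisfies (i)–(iii). It satisfies (iv) if $z\in\Omega$. On $\mathcal L$ it also satisfies (iv) if $z$ lies in the closure of $\mathcal{CH}(\Omega)$, because the set $\{v\ge w\}$ is closed and convex. All four properties pass to the supremum over $z\in\mathcal W$, which is $\eta_{\mathcal W}$. ■

### 3.2 Preserving Bounds on Risk Measures

**Theorem 2** *Let $\mathcal U\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $\mathcal C\supseteq\Omega$ be compact and convex. Let $\rho$ be a translation invariant, monotone risk measure such that*

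$$\rho(w)\le\eta_{\mathcal U}(w)\qquad\forall w\in\mathcal L.$$

*Then $\mathcal U\cap\mathcal C$ is nonempty, and*

$$\rho(v)\le\eta_{\mathcal U\cap\mathcal C}(v)\qquad\forall v\in\mathcal L.$$

**Proof:** Fix $v\in\mathcal L$ and $k>0$, and let $(u,c)$ minimize

$$v(c)+\tfrac k2\|u-c\|_2^2\qquad\text{over }u\in\mathcal U,\ c\in\mathcal C.$$

A minimizer exists because $\mathcal C$ is compact, $\mathcal U$ is closed, and the objective tends to infinity with $\|u\|_2$. Moving $u$ toward a point of $\mathcal U$, or $c$ toward a point of $\mathcal C$, cannot lower the objective. The two directional derivatives are therefore nonnegative:

$$k(u-c)'(z-u)\ge0\qquad\forall z\in\mathcal U,\tag{1}$$

$$v(z)-v(c)-k(u-c)'(z-c)\ge0\qquad\forall z\in\mathcal C.\tag{2}$$

Put $w(z)=k(u-c)'(z-u)$. By (1), $\rho(w)\le\eta_{\mathcal U}(w)\le0$. By (2), $v\ge w+v(c)+k\|u-c\|_2^2$ on $\Omega$. Monotonicity and translation invariance give

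$$\rho(v)\le-v(c)-k\|u-c\|_2^2.\tag{3}$$

Now let $k\to\infty$. Since $v$ is bounded on $\mathcal C$, (3) forces $\|u-c\|_2\to0$. Along a subsequence, $c$ and $u$ therefore converge to a common point $z^*\in\mathcal U\cap\mathcal C$. By (3), $\rho(v)\le-v(z^*)\le\eta_{\mathcal U\cap\mathcal C}(v)$. ■

Taking $\mathcal C=\mathcal{CH}(\Omega)$, which is assumed compact in [11], gives Theorem 6 of that paper.

**Remark 1.** The conic representable sets of [11] are convex, but an unbounded one need not be closed. Such sets are covered as well. The Slater condition of [11] provides a point $z_0\in\mathcal U\cap\operatorname{int}\mathcal C$. Apply Theorem 2 to $\operatorname{cl}\mathcal U$, which has the same robust counterpart risk measure as $\mathcal U$. For $0<\theta\le1$, the point $(1-\theta)z^*+\theta z_0$ lies in $\operatorname{cl}\mathcal U\cap\operatorname{int}\mathcal C$, so it is a limit of points of $\mathcal U\cap\mathcal C$. Hence so is $z^*$, and again $-v(z^*)\le\eta_{\mathcal U\cap\mathcal C}(v)$.

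**Remark 2.** Convexity of $\mathcal U$ cannot be dropped. Let $\Omega=\mathcal C=[-1,1]$, $\mathcal U=\{-2,0,2\}$ and $\rho=\eta_\Omega$. Then $\rho\le\eta_{\mathcal U}$ on $\mathcal L$, but $v(z)=z$ has $\rho(v)=1$ and $\eta_{\mathcal U\cap\mathcal C}(v)=0$.

**Remark 3.** Theorem 2 contains the strict separation theorem for compact convex sets. Take $\Omega=\mathcal C$ and $\rho(v)=-\max_{\mathcal C}v$. For compact $\mathcal U$, the hypothesis says that no hyperplane strictly separates $\mathcal U$ from $\mathcal C$, and the conclusion says that the two sets meet. The usual closest-pair proof of that fact is the case $v=0$ of the proof above. Thus the general theorem costs only an added linear term and one passage to the limit.

### 3.3 Consequences and an Extension

Together, the two theorems characterize the modified risk measure.

**Corollary 1** *Let $\mathcal{CH}(\Omega)$ be compact, and let $\mathcal U$ be a closed convex set that meets it. On $\mathcal L$, the risk measure $\eta_{\mathcal U\cap\mathcal{CH}(\Omega)}$ is coherent, and it is the largest translation invariant, monotone risk measure bounded above by $\eta_{\mathcal U}$.*

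**Proof:** It is finite by compactness and coherent by Theorem 1. It is at most $\eta_{\mathcal U}$ by set inclusion, and it dominates every competitor by Theorem 2. ■

We say that $\mathcal U$ gives a *guarantee at level* $\epsilon\in(0,1)$ if $\mathrm P(v(\tilde z)\ge0)\ge1-\epsilon$ for every $v\in\mathcal L$ that is nonnegative on $\mathcal U$.

**Corollary 2** *Let $\mathcal U$ and $\mathcal C$ be as in Theorem 2. If $\mathcal U$ gives a guarantee at level $\epsilon$, then so does $\mathcal U\cap\mathcal C$.*

**Proof:** The guarantee states that $\eta_{\mathcal U}(v)\le0$ implies $VaR_{1-\epsilon}(v)\le0$. By translation invariance, this is equivalent to $VaR_{1-\epsilon}\le\eta_{\mathcal U}$ on $\mathcal L$. Apply Theorem 2. ■

The proof of Theorem 2 applies the assumed bound only to the auxiliary affine function $w$. This allows more general payoffs.

**Theorem 3** *Let $\mathcal U$ and $\mathcal C\supseteq\Omega$ be nonempty closed convex sets, at least one of them bounded. Let $v:\mathbb R^n\to\mathbb R$ be convex. Let $\rho$ be real-valued, translation invariant and monotone on a class of functions that contains $v$ and $\mathcal L$ and is closed under adding constants. If $\rho\le\eta_{\mathcal U}$ on $\mathcal L$, then $\mathcal U\cap\mathcal C\ne\emptyset$ and $\rho(v)\le\eta_{\mathcal U\cap\mathcal C}(v)$.*

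**Proof:** We repeat the proof of Theorem 2, writing $d=\|u-c\|_2$. If the bounded set lies in the ball of radius $R$ about the origin, then $\|u\|_2,\|c\|_2\le R+d$ on $\mathcal U\times\mathcal C$. A finite convex function is continuous and decreases at most linearly. Hence there is a constant $K$ with $v(c)\ge-K(1+d)$ on $\mathcal U\times\mathcal C$. The objective therefore has compact sublevel sets, and a minimizer exists.

Inequality (1) is unchanged. Inequality (2) still holds because, by convexity, the directional derivative of $v$ at $c$ along $z-c$ is at most $v(z)-v(c)$. Thus (3) holds, and it gives $kd^2\le K(1+d)-\rho(v)$. As $k\to\infty$, we get $d\to0$ while $u$ and $c$ stay bounded. The conclusion follows as before. ■

### 3.4 An Example: Worst-Case VaR

Suppose that $\tilde z$ has mean zero and identity covariance matrix. Let $\mathcal E$ be the Euclidean ball about the origin of radius $\alpha=\sqrt{(1-\epsilon)/\epsilon}$. For $v(z)=v_0+a'z$, we have $\eta_{\mathcal E}(v)=-v_0+\alpha\|a\|_2$. Cantelli's inequality gives

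$$\mathrm P(a'\tilde z<-\alpha\|a\|_2)\le\frac1{1+\alpha^2}=\epsilon,$$

so $\mathcal E$ gives a guarantee at level $\epsilon$ (compare [6]).

Let $\mathcal B$ be a compact box containing the origin. By Corollary 2, the set $\mathcal E\cap\mathcal B$ keeps the guarantee if $\mathcal B\supseteq\Omega$. By Theorem 1, it defines a coherent risk measure if $\mathcal B\subseteq\mathcal{CH}(\Omega)$. The two conclusions use opposite inclusions, and both hold when $\mathcal B=\mathcal{CH}(\Omega)$.

For instance, let $\tilde z$ be uniform on $\Omega=\{-1,1\}^n$, with $\mathcal B=[-1,1]^n$ and $\epsilon=1\%$. The payoff $v(z)=1+z_1$ never loses money, yet $\eta_{\mathcal E}(v)=\sqrt{99}-1\approx8.95$. After the intersection, $\eta_{\mathcal E\cap\mathcal B}(v)=0=VaR_{0.99}(v)$.

## 4 Concluding Remarks

We gave an elementary proof of the main result of [11]. For affine payoffs, cutting a closed convex uncertainty set down to the compact convex hull of the support produces a coherent risk measure and preserves upper bounds on monotone, translation invariant risk measures. The bound follows from the single inequality (3), which holds for every value of the penalty parameter. Conic duality remains useful for writing the resulting constraints in computable form, but it is not needed to establish their validity.
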